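\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mgn}{\mathfrak{M}}
\newcommand{\ovl}{\mathfrak{R}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Field chaos at the microscopic scale for the zero-field SK model\\ and for non-pure even mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two Gibbs measures of an Ising mixed even $p$-spin model that have the same couplings and the same positive temperature, but different uniform external fields $h$ and $h_N\to h$. Physicists have predicted that the two measures have the smallest possible overlap as soon as $|h_N-h|\gg N^{-1/2}$. We prove this for $h=0$ in every finite even mixture, including the Sherrington-Kirkpatrick (SK) model, and for every $h>0$ when the mixture contains at least two interaction orders. When replica symmetry is broken, we show that the scale $N^{-1/2}$ is optimal for $h=0$ and for almost every $h>0$. The proofs combine two new non-asymptotic estimates with theorems of Aronow and Lopatto and of Chen on a fixed field. For a Gaussian field and any spin distribution on the sphere, we also bound the overlap by the zero-field free energy fluctuations. This bound gives the correct scale $N^{-1/6}$ for the ground state of the spherical SK model.
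\end{abstract}

\section{Introduction}

\subsection{Model set-up and notations}
For $\sigma\in\{-1,1\}^N$, write $\hat\sigma=\sigma/\sqrt N$. The interaction energy of the mixed $p$-spin model is
\begin{equation}\label{eq:H}
H(\sigma)=\sqrt N\sum_{p=1}^P\gamma_p\,J_p\cdot\hat\sigma^{\otimes p}.
\end{equation}
Here $P$ is finite, the coefficients $\gamma_p\ge0$ are not all zero, and the tensors $J_p\in(\R^N)^{\otimes p}$ have independent standard Gaussian entries. We call $J=(J_p)_p$ the disorder. The dot and $\|\cdot\|$ denote the Euclidean inner product and norm, for tensors as well as vectors.

The model is \emph{even} if $\gamma_p=0$ for all odd $p$, and \emph{pure} if only one $\gamma_p$ is nonzero. The SK model is the pure model with $\gamma_2^2=1/2$. A term with $p=1$ is a centered random field.

The overlap with the uniform field and the overlap of two configurations are
\[
\mgn(\sigma)=\mathbf e\cdot\hat\sigma,\qquad \ovl(\sigma,\tau)=\hat\sigma\cdot\hat\tau,\qquad\text{where }\mathbf e=N^{-1/2}(1,\dots,1).
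\]
At inverse temperature $\beta=1/T\in(0,\infty)$ and field $h$, the Gibbs measure is
\[
G_h(\sigma)=\frac1{Z(h)}\exp\big(\beta H(\sigma)+\beta hN\mgn(\sigma)\big).
\]
Its mean, variance and covariance are written $\langle\cdot\rangle_h$, $\Var_h$ and $\Cov_h$.

When two fields $h$ and $h'$ are compared, $\sigma,\sigma^1,\sigma^2,\dots$ are samples from $G_h$ and $\tau$ is a sample from $G_{h'}$. They are independent given $J$, and their average is $\langle\cdot\rangle_{h,h'}$. Convergence in probability refers to the joint law of the disorder and the samples.

For an even model, $\mu_h$ denotes the Parisi measure (see \cite{Pan}), and
\[
q_h=\min\operatorname{supp}\mu_h .
\]
It is known that $q_0=0$ \cite[Theorem 1]{AC}. Replica symmetry is said to be broken if $\mu_h$ is not a point mass.

\subsection{Background}
The passage from zero field to positive field is well understood in the spherical SK model. There the field acts on two scales, the microscopic scale $N^{-1/2}$ and the mesoscopic scale $N^{-1/6}$ \cite{FL,Kiv,BCLW,LS}. Collins-Woodfin \cite{CW} proved that, for $T<1$ and a microscopic field, the rescaled overlap with the field is asymptotically the sum of a Gaussian variable and an independent Bernoulli variable. The Bernoulli variable records which of the two zero-field states the sample occupies. A large microscopic field selects one of these two states, and does not create a new one.

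A different picture is predicted when replica symmetry is broken. The equilibrium states in two fields should have minimal overlap as soon as the fields differ by much more than $N^{-1/2}$. This is known as chaos in the external field. It goes back to Parisi \cite{Par} and was studied with the replica method by Kondor \cite{Kon} and by Franz and Ney-Nifle \cite{FN}. The scale $N^{-1/2}$ underlies the physical theory of the non-self-averaging susceptibility \cite{YBM} and of equilibrium avalanches \cite{LMW}.

Chatterjee \cite{Cha14} proved chaos under perturbations of the disorder at zero field, and Chen \cite{Chen13} proved it in a field. Under various assumptions on the mixture or on the law of the fields, chaos under changes of fixed size in the temperature or the field was studied by Chen and Panchenko \cite{CP}, Chen \cite{Chen14} and Panchenko \cite{Pan16}. Recently, Aronow and Lopatto \cite{AL} determined the limiting overlap structure of even models at a fixed field and proved temperature chaos for the SK model. To our knowledge, the threshold for field chaos has not been located in any Ising model of the form \eqref{eq:H}.

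\subsection{Scope and organization of this paper}
We prove the prediction for all even models when one of the two fields is zero, and for all non-pure even models at every field. We do not treat pure models, such as the SK model, at a positive base field.

The difficulty is that $\sqrt N|h-h'|$ may diverge arbitrarily slowly. The two Gibbs measures then become mutually singular, but the limiting free energy cannot tell them apart. We therefore work at finite $N$ and use limit theorems only for the measure whose field is fixed.

Section \ref{sec:results} states the main results, and Section \ref{sec:prelim} collects the tools. The proofs are in Section \ref{sec:proof}, apart from two estimates that are proved in Section \ref{sec:lemmas}. Section \ref{sec:sphere} applies the method to general spin distributions and to the spherical model.

\section{Summary of main theorems}\label{sec:results}

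\begin{theorem}\label{thm:main}
Consider an even model at a fixed $\beta\in(0,\infty)$. Let $h\ge0$ and $h_N\to h$, and sample $\sigma$ from $G_h$ and $\tau$ from $G_{h_N}$.
\begin{enumerate}
\item[(a)] Suppose that $h=0$ or that the model is not pure. If $\sqrt N|h_N-h|\to\infty$, then
\[
\ovl(\sigma,\tau)\to q_h\quad\text{in probability.}
\]
\item[(b)] There is a Lebesgue null set $\mathcal N\subset(0,\infty)$, depending only on the model and on $\beta$, with the following property. If $h\notin\mathcal N$, $\mu_h$ is not a point mass, and $\sqrt N|h_N-h|$ is bounded, then there are no constants $c_N$ for which $\ovl(\sigma,\tau)-c_N\to0$ in probability. For $h=0$ this holds along every subsequence.
\end{enumerate}
\end{theorem}

In the SK model, $\mu_0$ is not a point mass when $T<1$ \cite{Ton}. For that model, with $T<1$, $h=0$ and $h_N\to0$, we therefore have
\begin{equation}\label{eq:SK}
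\ovl(\sigma,\tau)\to0\text{ in probability}\quad\Longleftrightarrow\quad\sqrt N\,|h_N|\to\infty .
\end{equation}
At any fixed $h>0$, replica symmetry is broken once the temperature is low enough \cite{ACZ}.

For positive fields, part (a) rests on the following bound. Its proof does not use the Parisi formula, and the model need not be even. For example, it applies to the SK model with an added Gaussian random field of any positive variance.

\begin{theorem}\label{thm:two}
Consider any non-pure model, and fix $\beta\in(0,\infty)$ and $0<a<b$. There is a constant $C$ such that, for all $N$ and all distinct $h,h'\in[a,b]$,
\[
\E\Big\langle\big(\ovl(\sigma,\tau)-\langle\ovl\rangle_{h,h'}\big)^2\Big\rangle_{h,h'}\le C\big(\sqrt N\,|h-h'|\big)^{-1/2}.
\]
\end{theorem}

Here is the mechanism. On configurations with $\mgn=x$, the term of order $p$ in \eqref{eq:H} contains a Gaussian random field of strength proportional to $x^{p-1}$. If two orders are present, the direction of the total random field turns as $x$ changes. A change of the uniform field moves $\mgn$, so it exposes the system to fresh randomness. In a pure model this direction does not turn, which is why our proof excludes that case.

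\subsection{Application to the local magnetizations}
Linear response would suggest that the mean square change of the local magnetizations is of order $(h_N-h)^2$. When replica symmetry is broken, it is instead of order one as soon as the change of field exceeds the microscopic scale.

\begin{corollary}\label{cor:local}
Consider a non-pure even model with $h>0$. If $h_N\to h$ and $\sqrt N|h_N-h|\to\infty$, then
\[
\liminf_{N\to\infty}\ \E\,\frac1N\sum_{i=1}^N\big(\langle\sigma_i\rangle_h-\langle\tau_i\rangle_{h_N}\big)^2\ \ge\ \int(q-q_h)\,\dd\mu_h(q).
\]
\end{corollary}

\subsection{Comparison with the results of \cite{CW}, \cite{CP} and \cite{AL}}
The statement \eqref{eq:SK} shows that the picture found in \cite{CW} does not carry over to Ising spins. Beyond the microscopic scale, the Ising system has left all of its zero-field states.

Theorem \ref{thm:two} is a form of weak chaos in the sense of Chen and Panchenko \cite{CP}. The idea of comparing Gaussian integration by parts formulas for two coupled systems comes from their paper. Their identities carry unspecified $o(1)$ errors, which would swamp a difference of parameters close to $N^{-1/2}$. We instead integrate by parts in a direction, chosen using one sample, in which the leading effect on the first system cancels.

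From \cite{AL} we take only the limit of the overlaps within the single measure $G_h$. No such limit is needed for $G_{h_N}$.

\section{Preliminaries}\label{sec:prelim}
Constants $c,C>0$ may change from line to line. They may depend on the model and on $\beta,a,b$, but not on $N,h,h'$. Constants $C_p$ depend only on $p$.

\subsection{Gaussian integration by parts and gauge invariance}
Let $\partial_A$ be the derivative with respect to $J$ in a deterministic direction $A$. For smooth Lipschitz $\Phi$, and for $f$ not depending on $J$,
\begin{equation}\label{eq:ibp}
\E[(J\cdot A)\Phi]=\E\,\partial_A\Phi,\qquad \partial_A\langle f\rangle_h=\beta\Cov_h(f,\partial_AH).
\end{equation}
Let $\nabla_p$ be the gradient in $J_p$. Suppose that $W(J)\in(\R^N)^{\otimes p}$ is smooth and bounded with bounded derivatives, and put $\delta(W)=J_p\cdot W-\operatorname{tr}\nabla_pW$. Integrating by parts once and twice gives the standard formulas
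\begin{equation}\label{eq:div}
\E[\delta(W)\Phi]=\E[W\cdot\nabla_p\Phi],\qquad
\E\,\delta(W)^2=\E\|W\|^2+\E\operatorname{tr}\big[(\nabla_pW)^2\big]\le\E\|W\|^2+\E\|\nabla_pW\|^2 .
\end{equation}

For each $\varepsilon\in\{-1,1\}^N$, the map $\sigma_i\mapsto\varepsilon_i\sigma_i$ preserves overlaps, and hence preserves the law of $H$. We call this gauge invariance. It implies that $\E G_0$ is the uniform measure, so
\begin{equation}\label{eq:gauge}
\E\langle e^{sN\mgn}\rangle_0=(\cosh s)^N\le e^{Ns^2/2}\qquad(s\in\R).
\end{equation}

\subsection{Preliminaries from spin glass theory}
In this subsection the model is even, and $\beta$ and $h\geq0$ are fixed. Put $S_{ij}=\ovl(\sigma^i,\sigma^j)$ if $h>0$, and $S_{ij}=|\ovl(\sigma^i,\sigma^j)|$ if $h=0$.

\begin{theorem}[\cite{AL}]\label{thm:AL}
The array $(S_{ij})_{i\neq j}$ converges in finite-dimensional distributions to the overlap array of the Ruelle probability cascade with overlap law $\mu_h$.
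\end{theorem}

Apart from the convergence of the law of $S_{12}$ to $\mu_h$, we use only the following consequence.

\begin{lemma}\label{lem:valleys}
Fix $n\ge2$ and $\eta>0$. Let $\mathcal V_L$ be the event that some $n$ of the samples $\sigma^1,\dots,\sigma^L$ satisfy $S_{ij}<q_h+\eta$ pairwise. Then $\lim_{L\to\infty}\liminf_{N\to\infty}\PP(\mathcal V_L)=1$.
\end{lemma}

\begin{proof}
Choose $q\in(q_h,q_h+\eta)$, so that $\alpha=\mu_h([0,q])>0$. In the cascade, the relation $S_{ij}>q$ partitions the indices. The blocks have Poisson-Dirichlet $(\alpha,0)$ frequencies if $\alpha<1$, and are singletons if $\alpha=1$ \cite[Chapter 2]{Pan}. In both cases there are almost surely infinitely many blocks. So the cascade probability of $\mathcal V_L$ tends to one as $L\to\infty$. Since $\mathcal V_L$ is an open condition on the array, the lemma follows from Theorem \ref{thm:AL}.
\end{proof}

\begin{theorem}[\cite{Chen13}]\label{thm:chen}
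Let $h>0$ and $0<t<1$. Let $\tilde H$ be an independent copy of $H$. Sample $\sigma$ from $G_h$, and sample $\rho$ from the Gibbs measure of $tH+\sqrt{1-t^2}\,\tilde H$ in the field $h$. There is a constant $u_t\in[0,q_h]$ such that, for each $\eta>0$ and some $C_{t,\eta}<\infty$,
\[
\PP\big(|\ovl(\sigma,\rho)-u_t|\ge\eta\big)\le C_{t,\eta}\,e^{-N/C_{t,\eta}} .
\]
Moreover, $u_t\to q_h$ as $t\to1$.
\end{theorem}

The last assertion follows from the description of $u_t$ in \cite{Chen13}. For $t\in[0,1]$ it is the unique zero in $[0,q_h]$ of a function that is jointly continuous in $(u,t)$, and $u_1=q_h$.

\subsection{An event on which the susceptibility is bounded below}
We return to a general model \eqref{eq:H}. Define
\begin{equation}\label{eq:mV}
m(u)=\sqrt N\langle\mgn\rangle_u,\qquad V(u)=N\Var_u(\mgn),\qquad\text{so that}\qquad \frac{\dd m}{\dd u}=\beta\sqrt N\,V(u).
\end{equation}

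\begin{lemma}\label{lem:event}
Fix $0<a<b$. There are constants $c_0,r>0$ and an event $\event$ with $\PP(\event^c)\le Ce^{-cN}$ on which
\begin{enumerate}
\item[(i)] $V(u)\ge c_0$ for all $u\in[0,b]$;
\item[(ii)] $\langle\mgn\rangle_u\ge2r$ and $G_u(\mgn\le r)\le e^{-cN}$ for all $u\in[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $\phi$ on the cube, let $D_i\phi=\frac12(\phi|_{\sigma_i=1}-\phi|_{\sigma_i=-1})$. Put $f_i=D_iH$ and $B_{ij}=D_iD_jH$, so that $B_{ii}=0$.

Write $H=\sum_{|I|\le P}c_I\prod_{i\in I}\sigma_i$. Each entry of $J$ contributes to exactly one coefficient, so the $c_I$ are independent centered Gaussians. Their variances depend only on $|I|$ and sum to $N\sum_p\gamma_p^2$. For fixed $\sigma$ and a unit vector $v$, the Cauchy-Schwarz inequality and permutation symmetry give
\[
\E(v\cdot f)^2\le P\sum_I\E c_I^2\sum_{i\in I}v_i^2\le C,\qquad
\E(v\cdot Bv)^2\le P^2\sum_I\E c_I^2\sum_{i\ne j\in I}v_i^2v_j^2\le\frac CN .
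\]
Take a union bound over $\sigma$ and over a $\frac14$-net of the unit sphere with at most $9^N$ points. With probability at least $1-Ce^{-N}$,
\begin{equation}\label{eq:smooth}
\|f(\sigma)\|^2\le CN,\qquad\|B(\sigma)\|_{\rm op}\le C,\qquad\text{and hence }\sum_{i,j}B_{ij}(\sigma)^2\le CN,\qquad\text{for all }\sigma.
\end{equation}

To prove (i) we use a statistic of the kind used for pseudolikelihood estimation in \cite{Cha07}. Assume \eqref{eq:smooth} and let $u\in[0,b]$. Under $G_u$, the conditional mean of $\sigma_i$ given the other spins is $t_i=\tanh(\beta f_i+\beta u)$. With $d_i=1-t_i^2$, it follows that
\[
\langle(\sigma_i-t_i)\phi\rangle_u=\langle d_iD_i\phi\rangle_u\quad\text{for every }\phi.
\]
Thus $U=\sum_i(\sigma_i-t_i)$ has mean zero, and
\[
\langle U\,N\mgn\rangle_u=\sum_i\langle d_i\rangle_u\ge cN,\qquad
\langle U^2\rangle_u=\sum_i\langle d_i\rangle_u-\sum_{i\ne j}\langle d_iD_it_j\rangle_u .
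\]
The inequality holds because $|f_i|\le C$ for at least half of the indices. By Taylor's formula, $|D_it_j-\beta B_{ij}d_j|\le\beta^2B_{ij}^2$. So \eqref{eq:smooth} gives $\langle U^2\rangle_u\le CN$. The Cauchy-Schwarz inequality now yields $\Var_u(N\mgn)\ge(cN)^2/(CN)$, which is (i).

Let $r=\beta c_0a/8$, and let $\event$ be the event that \eqref{eq:smooth} holds and $\langle\mgn\rangle_0\ge-2r$. By \eqref{eq:gauge} and the inequalities of Jensen and Markov, the last condition fails with probability at most $e^{-2r^2N}$. On $\event$, part (i) and \eqref{eq:mV} give $\langle\mgn\rangle_u\ge2r$ for $u\in[a/2,b]$. Since $(\log Z)'(u)=\beta N\langle\mgn\rangle_u$, for $u\in[a,b]$ we get
\[
G_u(\mgn\le r)\le e^{\beta Nra/2}\,\frac{Z(u-a/2)}{Z(u)}\le e^{-\beta Nra/2}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:two}}\label{sec:proof}

\subsection{Two positive fields}
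\begin{proof}[Proof of Theorem \ref{thm:two}]
Choose $p<k$ with $\gamma_p,\gamma_k>0$. Put
\[
K=\sqrt N|h-h'|,\qquad\Delta=|m(h')-m(h)|,\qquad\Gamma=K+\Delta,\qquad V=V(h),\qquad V'=V(h').
\]
We may assume that $K\ge\max(1,p\gamma_p)$, since the claim is trivial for bounded $K$. The sign of $m(h')-m(h)$ is that of $h'-h$, so $\Gamma$ is a smooth function of $J$. On $\event$ we have $\Delta\ge\beta c_0K$, and hence $\Delta\ge c\Gamma$.

We have no useful upper bound on $V$ or $V'$ alone. However, Lemma \ref{lem:thermal} shows that they are small compared with $\Gamma^2$. Together with the Cauchy-Schwarz inequality, it gives
\begin{equation}\label{eq:thermal}
\E\Big[\frac{V+V'}{\Gamma^2}+\frac{\sqrt V+\sqrt{V'}}{\Gamma}\Big]\le CK^{-1/2}.
\end{equation}

\emph{Step 1: a direction that the first system hardly feels.} For each configuration $\sigma$, let $A_\sigma$ be the direction whose only nonzero components are
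\[
\gamma_k^{-1}\,\hat\sigma\otimes\mathbf e^{\otimes(k-1)}\ \text{ in }J_k,\qquad
-\gamma_p^{-1}\,\mgn(\sigma)^{k-p}\,\hat\sigma\otimes\mathbf e^{\otimes(p-1)}\ \text{ in }J_p .
\]
Write $\partial_\sigma=\partial_{A_\sigma}$ and $X_\sigma=J\cdot A_\sigma$. Then $\partial_\sigma X_\sigma=\|A_\sigma\|^2\le C$. For every configuration $\rho$,
\begin{equation}\label{eq:tilt}
\partial_\sigma H(\rho)=\ovl(\sigma,\rho)\,\psi\big(\mgn(\sigma),\mgn(\rho)\big),\qquad
\psi(x,y)=\sqrt N\,y^{p-1}\big(y^{k-p}-x^{k-p}\big).
\end{equation}
The function $\psi$ vanishes on the diagonal and is $C\sqrt N$-Lipschitz on $[-1,1]^2$. In particular $\partial_\sigma H(\sigma)=0$, and so
\[
\ell(\sigma):=\partial_\sigma\log\frac{G_h(\sigma)}{\Gamma}=-\beta\sum_\rho G_h(\rho)\,\partial_\sigma H(\rho)-\frac{\partial_\sigma\Gamma}{\Gamma}.
\]

Let $Y(\sigma)=\sqrt N\,|\mgn(\sigma)-\langle\mgn\rangle_h|$, so that $\langle Y\rangle_h\le\sqrt V$. By \eqref{eq:tilt},
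\[
\|\partial_\sigma H\|_{L^2(G_h)}\le C\big(Y(\sigma)+\sqrt V\big),\qquad
\|\partial_\sigma H\|_{L^2(G_{h'})}\le C\big(Y(\sigma)+\Delta+\sqrt{V'}\big).
\]
By \eqref{eq:ibp}, $|\partial_\sigma m(u)|\le\beta\sqrt{V(u)}\,\|\partial_\sigma H\|_{L^2(G_u)}$. Averaging over $\sigma$ gives
\[
\langle|\partial_\sigma\Gamma|\rangle_h\le C\big(V+V'+\Gamma\sqrt{V'}\big).
\]
These bounds and \eqref{eq:thermal} imply
\begin{equation}\label{eq:ell}
\E\big[\Gamma^{-1}\langle|\ell|\rangle_h\big]\le CK^{-1/2}.
\end{equation}

\emph{Step 2: integration by parts.} Let $\Phi(\sigma,J)$ be smooth and Lipschitz in $J$, with $|\Phi|\le1$. Apply \eqref{eq:ibp} to $G_h(\sigma)\Phi/\Gamma$ for each fixed $\sigma$, and sum over $\sigma$. This gives
\begin{equation}\label{eq:master}
\E\big[\Gamma^{-1}\langle X_\sigma\Phi\rangle_h\big]=\E\big[\Gamma^{-1}\langle\partial_\sigma\Phi+\ell\,\Phi\rangle_h\big].
\end{equation}
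First take $\Phi=\tanh X_\sigma$. Using $|x|\le1+x\tanh x$, $\Gamma\ge K$ and \eqref{eq:ell}, we find
\[
\E\big[\Gamma^{-1}\langle|X_\sigma|\rangle_h\big]\le CK^{-1}+CK^{-1/2}.
\]
Inserting this and \eqref{eq:ell} back into \eqref{eq:master} shows that, for every such $\Phi$,
\begin{equation}\label{eq:flat}
\Big|\E\big[\Gamma^{-1}\langle\partial_\sigma\Phi\rangle_h\big]\Big|\le CK^{-1/2}.
\end{equation}
The constant does not depend on $\Phi$.

\emph{Step 3: the effect on the second system.} Take $\Phi=\sum_\tau G_{h'}(\tau)\ovl(\sigma,\tau)$. By \eqref{eq:ibp} and \eqref{eq:tilt},
\[
\partial_\sigma\Phi=\beta\Cov_{h'}\Big(\ovl(\sigma,\cdot),\ \ovl(\sigma,\cdot)\,\psi\big(\mgn(\sigma),\mgn(\cdot)\big)\Big).
\]
Replace $\psi$ here by the number $\bar\psi=\psi(\langle\mgn\rangle_h,\langle\mgn\rangle_{h'})$. The error is at most $C(Y(\sigma)+\sqrt{V'})$. So \eqref{eq:flat} and \eqref{eq:thermal} give
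\[
\Big|\E\Big[\frac{\bar\psi}{\Gamma}\,\big\langle\Var_{h'}\ovl(\sigma,\cdot)\big\rangle_h\Big]\Big|\le CK^{-1/2}.
\]
We always have $|\bar\psi|\le C\Delta\le C\Gamma$. On $\event$, both $\langle\mgn\rangle_h$ and $\langle\mgn\rangle_{h'}$ are at least $2r$, and therefore
\[
\operatorname{sign}(h'-h)\,\bar\psi\ge(2r)^{k-2}\Delta\ge c\Gamma .
\]
Since $K\le b\sqrt N$, we also have $\PP(\event^c)\le CK^{-1/2}$. It follows that
\[
\E\big\langle\Var_{h'}\ovl(\sigma,\cdot)\big\rangle_h\le CK^{-1/2}.
\]
We did not assume an order between $h$ and $h'$, so the same bound holds with the two systems exchanged. The variance under a product measure is at most the sum of the two averaged conditional variances. This proves the theorem.
\end{proof}

\subsection{The limit of the overlap in a positive field}
\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $h>0$]
Fix $t\in(0,1)$, $\eta>0$ and integers $L\ge n\ge2$. Let $\tilde H^1,\dots,\tilde H^n$ be independent copies of $H$. Sample $\rho^j$ from the Gibbs measure of $tH+\sqrt{1-t^2}\,\tilde H^j$ in the field $h$, and put $y=\frac1n\sum_j\hat\rho^{\,j}$. Each of these Hamiltonians has correlation $t$ with $H$ and correlation $t^2$ with the others.

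We have $G_{h_N}\le e^{2\beta N|h_N-h|}G_h=e^{o(N)}G_h$. The exponential bound of Theorem \ref{thm:chen} therefore applies to $\tau$ as well as to $\sigma$. With errors that tend to zero in probability,
\begin{equation}\label{eq:y}
y\cdot\hat\sigma^l=u_t+o(1)\quad(l\le L),\qquad y\cdot\hat\tau=u_t+o(1),\qquad\|y\|^2\le u_{t^2}+\tfrac1n+o(1).
\end{equation}

On the event $\mathcal V_L$ of Lemma \ref{lem:valleys}, let $z$ be the average of $n$ vectors $\hat\sigma^l$ whose pairwise overlaps are less than $q_h+\eta$. Then $\|z\|^2\le q_h+\eta+\frac1n$, and \eqref{eq:y} gives
\[
\|z-y\|^2\le\omega+o(1),\qquad\omega=|q_h+u_{t^2}-2u_t|+\eta+\tfrac2n .
\]
By Theorem \ref{thm:two}, $\max_{l\le L}|\ovl(\sigma^l,\tau)-\ovl(\sigma^1,\tau)|\to0$ in probability. Hence, on $\mathcal V_L$,
\[
|\ovl(\sigma^1,\tau)-u_t|=|(z-y)\cdot\hat\tau|+o(1)\le\sqrt\omega+o(1).
\]
Let $N\to\infty$ and then $L\to\infty$. By Theorem \ref{thm:chen}, we can make $\omega$ and $|u_t-q_h|$ arbitrarily small through the choice of $t$, $n$ and $\eta$.
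\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $v=\langle\hat\sigma\rangle_h$ and $v'=\langle\hat\tau\rangle_{h_N}$. The quantity to be bounded is $\E\|v-v'\|^2$. Theorem \ref{thm:AL} gives $\E\|v\|^2\to\int q\,\dd\mu_h$, and we have just shown that $\E\,v\cdot v'\to q_h$. Also $\E\|v'\|^2\ge2\,\E\,y\cdot\hat\tau-\E\|y\|^2$. Using \eqref{eq:y} and letting $n\to\infty$ and $t\to1$, we get $\liminf_N\E\|v'\|^2\ge q_h$. Expanding the square completes the proof.
\end{proof}

\subsection{Zero field}\label{sec:zero}
\begin{proof}[Proof of Theorem \ref{thm:main}(a) for $h=0$]
By gauge invariance, the law of $\ovl(\sigma,\tau)$ does not change if the field term $h_N\sum_i\tau_i$ is replaced by $|h_N|\,\varepsilon\cdot\tau$, where $\varepsilon$ is a uniform sign vector independent of $J$. We make this replacement and write $\langle\cdot\rangle_\varepsilon$ for the average over $\tau$.

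Fix an even $p$ with $\gamma_p>0$, and define
\begin{equation}\label{eq:W}
W(J)=\E_\varepsilon\langle\hat\tau^{\otimes p}\rangle_\varepsilon,\qquad
w(\sigma)=W\cdot\hat\sigma^{\otimes p}=\E_\varepsilon\langle\ovl(\sigma,\tau)^p\rangle_\varepsilon\in[0,1].
\end{equation}
We must show that $\E\langle w\rangle_0\to0$.

We have $\|W\|\le1$. By \eqref{eq:ibp}, $\nabla_pW$ is $\beta\gamma_p\sqrt N$ times the $\varepsilon$-average of the covariance of $\hat\tau^{\otimes p}$. Apply Lemma \ref{lem:smoothing} to the law of $\hat\sigma$ under $G_0$, with $\lambda=\beta|h_N|\sqrt N$. For every $J$, it gives
\begin{equation}\label{eq:gradW}
\|\nabla_pW\|\le C_p\,\beta\gamma_p\sqrt N\,\theta_N,\qquad\theta_N=\frac1{\beta|h_N|\sqrt N}+\beta^2h_N^2\longrightarrow0 .
\end{equation}

Now use \eqref{eq:div} with $\Phi=\langle w\rangle_0=W\cdot\langle\hat\sigma^{\otimes p}\rangle_0$. Differentiating the two factors in the direction $W$ gives
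\[
W\cdot\nabla_p\Phi\ge\beta\gamma_p\sqrt N\,\Var_0(w)-\|\nabla_pW\| .
\]
Since $|\Phi|\le1$, we also have $\E[\delta(W)\Phi]\le1+\sup_J\|\nabla_pW\|$. Hence
\begin{equation}\label{eq:frozen}
\E\Var_0(w)\le\frac1{\beta\gamma_p\sqrt N}+C_p\theta_N\longrightarrow0 .
\end{equation}
So $w$ takes nearly the same value on all zero-field samples.

Recall that $q_0=0$. On the event $\mathcal V_L$ of Lemma \ref{lem:valleys}, some $n$ of the vectors $\hat\sigma^1,\dots,\hat\sigma^L$ have a Gram matrix of operator norm at most $1+n\eta$. Summing over these $n$ samples, for every $\tau$,
\[
\sum_l\ovl(\sigma^l,\tau)^p\le\sum_l\ovl(\sigma^l,\tau)^2\le1+n\eta .
\]
By \eqref{eq:W}, one of them has $w(\sigma^l)\le\frac1n+\eta$. Consequently
\[
\E\langle w\rangle_0\le\frac1n+\eta+\PP(\mathcal V_L^c)+\sum_{l\le L}\E|w(\sigma^1)-w(\sigma^l)|
\le\frac1n+\eta+\PP(\mathcal V_L^c)+L\sqrt{2\,\E\Var_0(w)} .
\]
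Let $N\to\infty$, then $L\to\infty$, and finally $n\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Optimality of the scale}
\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For an integer $L\ge1$, let
\[
\Lambda_{N,L}(h)=\log Z(h+LN^{-1/2})+\log Z(h-LN^{-1/2})-2\log Z(h)\ge0 .
\]
By \eqref{eq:gauge} and Jensen's inequality, $\E\Lambda_{N,L}(0)\le\beta^2L^2$ for all $N$. The derivative of $\log Z$ increases from $-\beta N$ to $\beta N$, so $\int_\R\Lambda_{N,L}(h)\,\dd h=2\beta L^2$. By Fatou's lemma, there is a null set $\mathcal N\subset(0,\infty)$ such that $\liminf_N\E\Lambda_{N,L}(h)<\infty$ for all $L$ and all $h\in[0,\infty)\setminus\mathcal N$.

Fix such an $h$, and choose $L\ge\sup_N\sqrt N|h_N-h|$. Pass to a subsequence on which $\Lambda_{N,L}(h)$ is tight. For $h=0$, any subsequence will do. By convexity of $\log Z$,
\[
\sum_\tau\frac{G_h(\tau)^2}{G_{h_N}(\tau)}=\frac{Z(h_N)\,Z(2h-h_N)}{Z(h)^2}\le e^{\Lambda_{N,L}(h)}.
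\]
For $\eta>0$, the Cauchy-Schwarz inequality then gives
\[
(G_h\otimes G_h)(|\ovl-c_N|>\eta)\le e^{\Lambda_{N,L}(h)/2}\,\big[(G_h\otimes G_{h_N})(|\ovl-c_N|>\eta)\big]^{1/2}.
\]
If $\ovl(\sigma,\tau)-c_N\to0$ in probability, the same therefore holds for $\ovl(\sigma^1,\sigma^2)-c_N$ along the subsequence. By Theorem \ref{thm:AL}, $\mu_h$ is then a point mass, contrary to the assumption.
\end{proof}

\section{Fluctuation lemmas}\label{sec:lemmas}

The first lemma gives \eqref{eq:thermal}. It says that the thermal fluctuations of the magnetization are much smaller than its change between the two fields. The proof averages over a single Gaussian coordinate of $J$, which acts almost like a microscopic shift of the field. This is why Theorem \ref{thm:two} holds for every pair of fields, and not only on average.

\begin{lemma}\label{lem:thermal}
Let $\gamma_p>0$ and $h,h'\in[a,b]$. Suppose that $K=\sqrt N|h-h'|\ge\max(1,p\gamma_p)$, and let $\Gamma=K+|m(h')-m(h)|$. Then
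\[
\E\,\frac{V(h)+V(h')}{\Gamma^2}\le\frac CK .
\]
\end{lemma}

\begin{proof}
We may assume that $h<h'$. The variable $\zeta=J_p\cdot\mathbf e^{\otimes p}$ is a standard Gaussian, independent of the remaining components of $J$. It enters $H$ only through the term $\gamma_p\sqrt N\zeta\,\mgn^p$. Write $m(u,\zeta)$ to show the dependence on $\zeta$. With $\bar\mgn=\langle\mgn\rangle_u$,
\[
\partial_\zeta m(u,\zeta)=\beta\gamma_pN\big\langle(\mgn-\bar\mgn)(\mgn^p-\bar\mgn^p)\big\rangle_u .
\]
Let $u\in[a,b]$. On $\event$, the integrand is at least $r^{p-1}(\mgn-\bar\mgn)^2$ where $\mgn>r$, and the other configurations have total weight at most $e^{-cN}$. Off $\event$, both $V(u)$ and $|\partial_\zeta m|$ are at most $CN$. Therefore
\begin{equation}\label{eq:Vzeta}
V(u)\le C_1\,\partial_\zeta m(u,\zeta)+C+CN\mathbf 1_{\event^c},\qquad C_1=(\beta\gamma_pr^{p-1})^{-1}.
\end{equation}

Condition on the remaining components of $J$. The law of $\mgn$ at $(h',\zeta')$ has a density with respect to its law at $(h,\zeta)$. This density is proportional to
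\[
x\mapsto\exp\big(\beta\sqrt N\,[Kx+\gamma_p(\zeta'-\zeta)x^p]\big).
\]
It is nondecreasing on $[-1,1]$ when $|\zeta-\zeta'|\le1$, because $K\ge p\gamma_p$. It follows that
\begin{equation}\label{eq:order}
m(h',\zeta')\ge m(h,\zeta)\qquad\text{whenever }|\zeta-\zeta'|\le1 .
\end{equation}

On each interval $I_j=[j,j+1]$, $j\in\mathbb Z$, define
\[
Q(\zeta)=K+\max_{I_j}m(h,\cdot)-m(h,\zeta).
\]
By \eqref{eq:order}, $K\le Q\le\Gamma$. Also $\partial_\zeta(1/Q)=\partial_\zeta m(h,\zeta)/Q^2$. Let $\varphi$ be the standard Gaussian density. Integrating by parts on each interval,
\[
\sum_j\int_{I_j}\frac{\partial_\zeta m(h,\zeta)}{Q(\zeta)^2}\,\varphi(\zeta)\,\dd\zeta
\le\frac1K\sum_j\Big(\varphi(j)+\varphi(j+1)+\int_{I_j}|\varphi'|\Big)\le\frac CK .
\]
Together with \eqref{eq:Vzeta}, this gives
\[
\E\frac{V(h)}{\Gamma^2}\le\E\frac{V(h)}{Q^2}\le\frac CK+\frac{C+CN\,\PP(\event^c)}{K^2}\le\frac CK .
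\]
For $V(h')$, use $Q(\zeta)=K+m(h',\zeta)-\min_{I_j}m(h',\cdot)$ instead. Again $K\le Q\le\Gamma$ by \eqref{eq:order}. Now $\partial_\zeta(1/Q)=-\partial_\zeta m(h',\zeta)/Q^2$, and the same estimate applies.
\end{proof}

The second lemma gives \eqref{eq:gradW}. Its case $p=1$ is the familiar rounding effect of a random field \cite{AW}. What we need is that a field coupled only linearly to the spins also rounds every higher-order observable, and the lemma shows that it does so at the same rate.

\begin{lemma}\label{lem:smoothing}
Let $\nu$ be a probability measure on the unit sphere of $\R^N$. For $y\in\R^N$, let $\Sigma_p(y)$ be the covariance of $x^{\otimes p}$ under the probability measure proportional to $e^{y\cdot x}\,\dd\nu(x)$. Let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $\mathbf g$ is a standard Gaussian vector, then $\|\E\,\Sigma_p(\lambda\mathbf g)\|\le C_p/\lambda$.
\item[(ii)] If $\nu$ is supported on $\{\pm N^{-1/2}\}^N$ and $\varepsilon$ is a uniform sign vector, then $\|\E\,\Sigma_p(\lambda\varepsilon)\|\le C_p(1/\lambda+\lambda^2/N)$.
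\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1/\lambda$ in case (i) and $\theta=1/\lambda+\lambda^2/N$ in case (ii). Expectations are taken at $y=\lambda\mathbf g$ or $y=\lambda\varepsilon$, and $\nabla$ is the gradient in $y$.

Let $\kappa_j=\nabla^j\log\int e^{y\cdot x}\dd\nu(x)$ be the $j$th cumulant tensor. For a partition $\pi$ of a set of $n\le2p$ tensor positions, let $\kappa_\pi$ be the tensor product with a factor $\kappa_{|B|}$ in the positions of each block $B$. Cumulants are linear combinations of tensor products of moment tensors, and each moment tensor has norm at most one. Hence $\|\kappa_\pi\|\le C_p$.

By the moment-cumulant formula, $\Sigma_p$ is the sum of $\kappa_\pi$ over the partitions of $\{1,\dots,2p\}$ that have a block meeting both halves. It therefore suffices to prove that
\begin{equation}\label{eq:cumulant}
\|\E\kappa_\pi\|\le C_p\theta\quad\text{whenever $\pi$ has a block of size at least two.}
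\end{equation}

\emph{Step 1: gradients.} We claim that, for every $\pi$,
\begin{equation}\label{eq:gradient}
\|\E\nabla\kappa_\pi\|\le C_p\theta .
\end{equation}
In case (i), $\E\nabla\kappa_\pi=\lambda^{-1}\E[\mathbf g\otimes\kappa_\pi]$. The coordinates of $\mathbf g$ are orthonormal in $L^2$. Bessel's inequality, applied to each entry of $\kappa_\pi$, gives $\|\E[\mathbf g\otimes\kappa_\pi]\|^2\le\E\|\kappa_\pi\|^2\le C_p$.

In case (ii), Bessel's inequality applies in the same way, but integration by parts has an error. For an entry $\phi$ of $\kappa_\pi$, the trapezoid rule on $[-\lambda,\lambda]$ gives
\[
\big|\E\,\partial_i\phi-\lambda^{-1}\E[\varepsilon_i\phi]\big|\le\lambda^2\sup_y|\partial_i^3\phi|\le C_p\lambda^2N^{-(n+3)/2}.
\]
The last bound holds because every coordinate of $x$ has absolute value $N^{-1/2}$. The tensor $\nabla\kappa_\pi$ has $N^{n+1}$ entries, so the error has norm at most $C_p\lambda^2/N$. This proves \eqref{eq:gradient}.

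\emph{Step 2: a block of size two.} In this case $\kappa_\pi=\kappa_2\otimes O$ after permuting positions, with $\|O\|\le C_p$. Let primes denote evaluation at an independent copy of $y$. Covariance matrices are positive semidefinite, so $\kappa_2\cdot\kappa_2'\ge0$. Hence
\[
\|\E[\kappa_2\otimes O]\|^2=\E\big[(\kappa_2\cdot\kappa_2')(O\cdot O')\big]\le C_p\,\E[\kappa_2\cdot\kappa_2']=C_p\|\E\nabla\kappa_1\|^2\le C_p\theta^2 .
\]

\emph{Step 3: larger blocks.} We prove \eqref{eq:cumulant} by induction on the size $s$ of the smallest block that is not a singleton. Step 2 is the case $s=2$. Suppose that $s\ge3$. Choose a block $B$ of size $s$ and a position $i\in B$, and let $\pi^-$ be $\pi$ with $i$ deleted.

Place the derivative index of $\nabla\kappa_{\pi^-}$ in position $i$. By the product rule, $\nabla\kappa_{\pi^-}$ is the sum of $\kappa_{\pi'}$ over all $\pi'$ obtained by adding $i$ to one block of $\pi^-$. One of these partitions is $\pi$. Each of the others contains the block $B\setminus\{i\}$, of size $s-1\ge2$, and so satisfies \eqref{eq:cumulant} by induction. Applying \eqref{eq:gradient} to $\pi^-$ proves \eqref{eq:cumulant} for $\pi$.
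\end{proof}

\section{Applying this method to other spin distributions}\label{sec:sphere}

Lemma \ref{lem:smoothing}(i) does not require Ising spins. Let $\nu_N$ be any deterministic probability measure on the sphere of radius $\sqrt N$, and define $H$ by \eqref{eq:H}. As in \cite{CW}, let the field be $h\mathbf g$, where $\mathbf g$ is a standard Gaussian vector independent of $J$. Sample $\sigma$ and $\tau$ from the measures proportional to
\[
e^{\beta H(\sigma)}\,\dd\nu_N(\sigma)\qquad\text{and}\qquad e^{\beta H(\tau)+\beta h\,\mathbf g\cdot\tau}\,\dd\nu_N(\tau),
\]
respectively. Let $F=\beta^{-1}\log\int e^{\beta H}\dd\nu_N$ be the zero-field free energy.

\begin{theorem}\label{thm:IM}
Let $p$ be even with $\gamma_p>0$. For all $N$, $\nu_N$, $\beta\in(0,\infty)$ and $h>0$,
\[
\E\,\ovl(\sigma,\tau)^p\le\Big(\frac1{\gamma_p}+\frac{C_p}h\Big)\sqrt{\frac{\Var F}N},
\]
where $C_p$ depends only on $p$.
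\end{theorem}

\begin{proof}
Define $W$ as in \eqref{eq:W}, with $\mathbf g$ in place of $\varepsilon$. Lemma \ref{lem:smoothing}(i), with $\lambda=\beta h\sqrt N$, gives $\|\nabla_pW\|\le C_p\gamma_p/h$. Since $\nabla_pF=\gamma_p\sqrt N\langle\hat\sigma^{\otimes p}\rangle_0$, the formulas \eqref{eq:div} yield
\[
\gamma_p\sqrt N\;\E\,\ovl(\sigma,\tau)^p=\E[W\cdot\nabla_pF]=\E\big[\delta(W)(F-\E F)\big]\le\Big(1+\frac{C_p\gamma_p}h\Big)\sqrt{\Var F}.\qedhere
\]
\end{proof}

This is a criterion of Imry-Ma type \cite{IM}. A field of bounded strength destroys the zero-field states once the energy $h\sqrt N$ is much larger than the standard deviation of $F$.

The constant does not depend on $\beta$, so we can apply the theorem to the ground state of the spherical SK model. There $H(\sigma)=\frac12\sigma\cdot M\sigma$ for a GOE matrix $M$ with eigenvalues $\lambda_1>\lambda_2>\cdots$ and unit eigenvectors $\mathbf u_i$. As $\beta\to\infty$, $F$ converges in $L^2$ to $N\lambda_1/2$, whose variance is $O(N^{2/3})$ \cite{LR}. For $h\le1$, the ground state $\tau$ in the field $h\mathbf g$ therefore satisfies
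\[
\E(\mathbf u_1\cdot\hat\tau)^2\le\frac{C}{hN^{1/6}} .
\]
This recovers the mesoscopic scale of \cite{FL,BCLW}, and the exponent cannot be improved. Indeed, $\tau=h(z-M)^{-1}\mathbf g$ for a Lagrange multiplier $z>\lambda_1$, so
\[
1-(\mathbf u_1\cdot\hat\tau)^2\le\frac{h^2}N\sum_{i\ge2}\frac{(\mathbf g\cdot\mathbf u_i)^2}{(\lambda_1-\lambda_i)^2}.
\]
For each $\eta>0$, the right side is $O(h^2N^{1/3+\eta})$ with probability tending to one \cite[Section 3.2]{CW}.

The estimate \eqref{eq:frozen} also holds in the spherical model, with $\theta_N=(\beta h\sqrt N)^{-1}$. The step of Section \ref{sec:zero} that fails there is Lemma \ref{lem:valleys}. Below the critical temperature, the spherical SK model has only the two states along $\pm\mathbf u_1$, whereas the Ising model has arbitrarily many nearly orthogonal states of non-vanishing weight.

\begin{thebibliography}{99}
\bibitem{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130 (1990).
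\bibitem{AL} P. M. Aronow and P. Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442 (2026).
\bibitem{AC} A. Auffinger and W.-K. Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields} 161 (2015).
\bibitem{ACZ} A. Auffinger, W.-K. Chen and Q. Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.} 73 (2020).
\bibitem{BCLW} J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu. Spherical spin glass model with external field. arXiv:2010.06123 (2020).
\bibitem{Cha07} S. Chatterjee. Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35 (2007).
\bibitem{Cha14} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{Chen13} W.-K. Chen. Disorder chaos in the Sherrington-Kirkpatrick model with external field. \emph{Ann. Probab.} 41 (2013).
\bibitem{Chen14} W.-K. Chen. Chaos in the mixed even-spin models. \emph{Comm. Math. Phys.} 328 (2014).
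\bibitem{CP} W.-K. Chen and D. Panchenko. An approach to chaos in some mixed $p$-spin models. \emph{Probab. Theory Related Fields} 157 (2013).
\bibitem{CW} E. Collins-Woodfin. Overlap of a spherical spin glass model with microscopic external field. arXiv preprint, January 2021.
\bibitem{FN} S. Franz and M. Ney-Nifle. On chaos in mean-field spin glasses. \emph{J. Phys. A} 28 (1995).
\bibitem{FL} Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. arXiv:1304.0024 (2013).
\bibitem{IM} Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35 (1975).
\bibitem{Kiv} P. Kivimae. Critical fluctuations for the spherical Sherrington-Kirkpatrick model in an external field. arXiv:1908.07512 (2019).
\bibitem{Kon} I. Kondor. On chaos in spin glasses. \emph{J. Phys. A} 22 (1989).
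\bibitem{LS} B. Landon and P. Sosoe. Fluctuations of the 2-spin SSK model with magnetic field. arXiv:2009.12514 (2020).
\bibitem{LMW} P. Le Doussal, M. M\"uller and K. J. Wiese. Avalanches in mean-field models and the Barkhausen noise in spin-glasses. arXiv:1007.2069 (2010).
\bibitem{LR} M. Ledoux and B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15 (2010).
\bibitem{Pan} D. Panchenko. \emph{The Sherrington-Kirkpatrick Model}. Springer, 2013.
\bibitem{Pan16} D. Panchenko. Chaos in temperature in generic $2p$-spin models. \emph{Comm. Math. Phys.} 346 (2016).
\bibitem{Par} G. Parisi. Spin glasses and replicas. \emph{Physica A} 124 (1984).
\bibitem{Ton} F. L. Toninelli. About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60 (2002).
\bibitem{YBM} A. P. Young, A. J. Bray and M. A. Moore. Lack of self-averaging in spin glasses. \emph{J. Phys. C} 17 (1984).
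\end{thebibliography}

\end{document}
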